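\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Minimax Learning of Dynamic Treatment Regimens under Geometric Noise along the Optimal Treatment Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic treatment regimen (DTR) chooses each treatment from the history a patient has accumulated. For sequentially randomized trials, Liu et al.\ (2016) bounded the value loss of augmented multistage outcome-weighted learning, assuming convergence rates for the working regression models and a geometric noise condition over all histories that the trial generates. We give a sharper bound under weaker assumptions. Our procedure, nested outcome-weighted learning, allows arbitrary bounded working models, adapts to unknown stage-specific exponents, and can dispense with all regularity away from the optimal treatment path. Suppose there are at least two stages, each with geometric noise exponent $q^*$ and margin exponent $\theta\in[0,1]$ along the optimal path, and geometric noise exponent $q\in[0,q^*]$ over the whole trial. Put $\gamma=\theta q^*$. We prove that the minimax value loss has order $n^{-s/(2s+1-\gamma)}$, where $s=q^*$ if $\gamma>1$ and $s=\max(q,\gamma)$ if $\gamma\le1$. The bounds match up to constants, except for a logarithmic factor at $\gamma=1$. Thus irregularity off the optimal path costs nothing when the rate is faster than $n^{-1/2}$, and costs a power of $n$ when it is slower. The procedure takes exponential time, and a reduction from noisy 3-XOR gives evidence that polynomial time cannot suffice in general. Under the original assumptions, a version running in nearly linear time already improves the original bound.
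\end{abstract}

\section{Introduction}

Patients with a chronic disorder are usually treated several times, and each choice depends on how they responded to the earlier ones. A dynamic treatment regimen (DTR) makes this process explicit by giving one decision rule for each stage (Murphy, 2003). Sequential multiple assignment randomized trials (SMARTs; Murphy, 2005) provide data from which such rules can be learned. A learned regimen is judged by its value loss, the amount by which its mean outcome falls short of that of the optimal regimen.

Outcome-weighted learning (O-learning) treats this task as weighted classification, for one stage (Zhao et al., 2012) or for several (Zhao et al., 2015). Liu et al.\ (2016; see also Liu et al., 2018) combined it with regression-based augmentation in a backward procedure called AMOL. Their main result, Theorem 3.4, assumes that stage $k$ satisfies the geometric noise condition of Steinwart and Scovel (2007) with exponent $q_k$, and that its working models converge at rate $n^{-\beta_k}$. With the best tuning, which depends on the $q_k$, the bound for $K$ stages and $n$ subjects has order
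\begin{equation}\label{old}
\sum_{k=1}^K\left\{n^{-\beta_k}+n^{-q_k/(2q_k+1)}\right\}.
\end{equation}

Sharper results are known under further assumptions. In classification, geometric noise and the margin condition of Tsybakov (2004) together give the exponent $q/(2q+1-\theta q)$, in the notation of Section 3. Gaussian kernel machines nearly attain it (Steinwart \& Christmann, 2008; Hamm \& Steinwart, 2021). Blaschzyk and Steinwart (2018) treat histogram rules, and Audibert and Tsybakov (2007) give lower bounds for H\"older classes. Wang (2026) extends the single-stage O-learning theory to general losses. For several stages, Laha et al.\ (2024, 2025) reach the classification rate up to logarithms under smoothness and margin conditions, and Sakaguchi (2024) obtains the rate $n^{-1/2}$ by doubly robust backward learning over correctly specified classes of limited complexity.

These multistage guarantees impose regularity on all histories in the data. Many of those histories contain a treatment that the optimal regimen would never have given, and the best way to recover from a poor treatment may be much more complicated than the optimal course of care. It is known that positivity can be required of the optimal rule alone (e.g., Jin et al., 2022). We ask the corresponding question for the geometry of the decision boundaries.

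We answer it with nested O-learning (NOL), and make three contributions. First, we bound the value loss under a geometric noise condition and a margin condition along the optimal path, together with whatever geometric regularity holds elsewhere, possibly none. The bound is never worse in order than (\ref{old}), has no working-model term, and is attained without knowing the exponents. Second, we prove a matching lower bound when the margin exponent is common to all stages, and in some further cases. It shows a transition at the rate $n^{-1/2}$. On the fast side, the classification rate holds with no regularity off the optimal path. On the slow side, a DTR can be polynomially harder to learn than the classification rate of any stage on the optimal path would suggest. To our knowledge these rates and this transition are new. Third, we give a nearly linear time procedure for the setting of Liu et al.\ (2016), and identify a computational obstacle in the general setting.

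Section 2 describes the procedures and Section 3 states the theorems. Section 4 works out two applications, and Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Methodologies}

\subsection{Dynamic Treatment Regimens and Augmented Scores}

We observe $n$ independent copies of $(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$ with law $P$. Here $X_k$ contains covariates, $A_k\in\{-1,1\}$ is the treatment and $R_k$ is the reward. The history $H_k=(X_1,A_1,\dots,A_{k-1},X_k)$ lies in a bounded Borel subset $\mathcal H_k$ of a Euclidean space, and the total reward $Y=\sum_kR_k$ is scaled to lie in $[-1,1]$. Given the past, $A_k$ is drawn with known probabilities $\pi_k(a,H_k)\ge c_0>0$.

A regimen $d=(d_1,\dots,d_K)$ consists of Borel maps $d_k:\mathcal H_k\to\{-1,1\}$. Let
$$W_0(d)=1,\qquad W_k(d)=\prod_{l\le k}\frac{I(A_l=d_l(H_l))}{\pi_l(A_l,H_l)}.$$
The law $P_d$ of a patient treated by $d$ has density $W_K(d)$ with respect to $P$, and the value of $d$ is $\mathcal V(d)=E_d[Y]$. Fix versions, with values in $[-1,1]$, of
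$$Q_K(h,a)=E[Y|H_K=h,A_K=a],\quad Q_k(h,a)=E[\max_{a'}Q_{k+1}(H_{k+1},a')|H_k=h,A_k=a].$$
The contrast at stage $k$ is $\tau_k(h)=Q_k(h,1)-Q_k(h,-1)$. The optimal regimen is $d_k^*=\mathrm{sign}(\tau_k)$, with $\mathrm{sign}(0)=1$. Telescoping gives the familiar expression for the value loss (Murphy, 2003),
\begin{equation}\label{loss}
L(d):=\mathcal V(d^*)-\mathcal V(d)=\sum_{k=1}^KE_d\left[|\tau_k(H_k)|\,I(d_k(H_k)\ne d_k^*(H_k))\right].
\end{equation}
Write $P^*=P_{d^*}$. Let $\mu_k$ be the law of $H_k$ in the trial, and $\mu_k^*$ its law under $P^*$, that is, along the optimal path. The law of $H_k$ under any regimen is at most $c_0^{-K}\mu_k$.

Let $g_k:\mathcal H_k\times\{-1,1\}\to[-1,1]$ be arbitrary working functions. They may be zero, or truncated Q-learning fits from separate subjects, in which case we condition on them. The augmented score (Robins et al., 1994; Zhang et al., 2013; Liu et al., 2016) is
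\begin{equation}\label{score}
\psi(d)=W_K(d)Y+\sum_{k=1}^K\{W_{k-1}(d)-W_k(d)\}\,g_k(H_k,d_k(H_k)).
\end{equation}
Since $E[W_k(d)|H_k]=W_{k-1}(d)$, we have $E\psi(d)=\mathcal V(d)$. To \emph{select} from a finite list of regimens on a subsample means to take the first member that maximizes the subsample average of $\psi$.

Finally, for each $k$ and each level $j\ge0$, we fix a Borel partition $\Pi_{k,j}$ of $\mathcal H_k$ into at most $2^j$ cells of diameter at most $B2^{-j/p_k}$, where $B\ge2$ and $p_k>0$. For large enough $B$, grids provide such partitions with $p_k$ the dimension of $H_k$. Coordinates with finitely many values need not be counted in $p_k$.

\subsection{General Framework for Learning along the Optimal Path}

The difficulty is that leaving the optimal path can cost much more than the contrast indicates, much as errors compound in imitation learning (Ross \& Bagnell, 2010). Take $K=2$ and a group of patients with mean outcome
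\begin{equation}\label{toy}
uA_1(a+bA_2),\qquad u\in\{-1,1\},\quad 0<a\le b.
\end{equation}
Then $\tau_1=2au$ and $\tau_2=2buA_1$. On the optimal path the second treatment is always $1$, and a first-stage error appears to cost only $2a$. Yet recovering from that error requires knowing $u$, and every regimen with $A_1A_2\ne u$ loses at least $2b$. We must therefore either resolve the first boundary more finely than a single-stage analysis would, or learn how to recover. Both enlarge the class of regimens to be searched.

To control the resulting estimation error, we describe a regimen from coarse to fine, so that fine cells matter only where coarser ones were inconclusive. Refinement near a boundary is a standard device in classification (Scott \& Nowak, 2006; Binev et al., 2014), and Blaschzyk and Steinwart (2018) use separate variance bounds near the boundary and far from it.

A \emph{configuration} consists of a set $S\subset\{1,\dots,K\}$ and integers $0\le j_1,\dots,j_K\le J\le\log_2n$. Put $J_k=j_k$ for $k\in S$, and $J_k=J$ otherwise. Within a configuration, a regimen is specified by
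\begin{itemize}
\item \emph{labels} $\phi_{k,j}:\mathcal H_k\to\{-1,1,\star\}$, constant on the cells of $\Pi_{k,j}$, for all $k$ and $0\le j\le J_k$, where $\star$ means undecided;
\item for each $k\in S$, \emph{fallback rules} $f_{k,l}:\mathcal H_l\to\{-1,1\}$, constant on the cells of $\Pi_{l,j_k}$, for $k\le l\le K$.
\end{itemize}
At stage $k$, the regimen gives the first of $\phi_{k,0}(H_k),\dots,\phi_{k,J_k}(H_k)$ that differs from $\star$. If all equal $\star$ and $k\notin S$, it gives treatment $1$. If all equal $\star$ and $k\in S$, it stops reading labels and follows $f_{k,k},\dots,f_{k,K}$ for the rest of the course.

The \emph{block} $z_j$ collects the labels of level $j$ and the fallback rules of the stages $k\in S$ with $j_k=j$. It ranges over a finite set $\mathcal Z_j$ with $\log|\mathcal Z_j|\le 2K^22^j$. We write $d[z_0,\dots,z_J]$ for the resulting regimen.

\subsection{Nested O-Learning (NOL)}

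Steps 1 and 2 are carried out for every configuration.

\smallskip\noindent
{\it Step 1}. Let $D_j$ be the distance from $j$ to $\{j_1,\dots,j_K,J\}$, and put
$$\omega_j=(1+D_j)^{-2}+(J+1)^{-1},\qquad n_j=\lfloor n\omega_j/(6K+8)\rfloor,\qquad 0\le j\le J.$$
Since $\sum_j\omega_j\le3K+4$, the first $\lfloor n/2\rfloor$ subjects contain disjoint subsamples $I_0,\dots,I_J$ of these sizes.

\smallskip\noindent
{\it Step 2}. Set $F_{J+1}(z_0,\dots,z_J)=d[z_0,\dots,z_J]$. For $j=J,\dots,0$ and every $(z_0,\dots,z_{j-1})$, let $F_j(z_0,\dots,z_{j-1})$ be the regimen selected on $I_j$ from
$$\{F_{j+1}(z_0,\dots,z_{j-1},z):z\in\mathcal Z_j\}.$$
This ends with one regimen $F_0$.

\smallskip\noindent
{\it Step 3}. On the last $\lceil n/2\rceil$ subjects, select $\widehat d$ from the regimens $F_0$ of all configurations.

\smallskip
For the finitely many $n$ at which some $n_j$ vanishes, we let $\widehat d$ be a constant regimen. The purpose of the nesting is that $I_j$ compares only $|\mathcal Z_j|$ regimens, whose finer blocks were fitted on other subjects. These regimens also share their coarser blocks. When the shared blocks are correct, the regimens treat most patients alike, so their score differences have small variance. Step 3 is the usual hold-out method, whose adaptation to the margin is well known (Massart, 2007).

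\subsection{A Fast Backward Version}

When the regularity conditions hold under the trial law, the stages can be learned one at a time, as in AMOL. Divide the data into $2K$ subsamples of size $\lfloor n/(2K)\rfloor$, two for each stage. Suppose $\widetilde d_{k+1},\dots,\widetilde d_K$ have been found. Score a rule $f$ by applying (\ref{score}) to $(f,\widetilde d_{k+1},\dots,\widetilde d_K)$, with all sums and products started at stage $k$. On the first subsample of stage $k$, select for each $j\le\log_2n$ a rule among those constant on the cells of $\Pi_{k,j}$. On the second, select $\widetilde d_k$ from these rules. (If $n<2K$, use constant rules.) The first selection separates over cells, so for fixed $K$ the procedure needs $O(n\log n)$ arithmetic operations and cell look-ups.

\section{Theoretical Results}

We begin with the two regularity conditions, stated for a general distribution of histories.

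\begin{definition}[Geometric noise and margin conditions]
Let $\mu$ be a probability measure on $\mathcal H_k$. For a set $\mathcal O$ with $\mu(\mathcal O)=1$, put $\mathcal O^\pm=\{h\in\mathcal O:\pm\tau_k(h)>0\}$. For $h\in\mathcal O^\pm$, let $\Delta(h)$ be the distance from $h$ to $\mathcal O^\mp$, which is infinite if that set is empty. We say that $\mu$ satisfies GNE($q$), where $q\ge0$, if for some such $\mathcal O$,
$$\int_{\mathcal O^+\cup\mathcal O^-}|\tau_k|\exp(-\Delta^2/t)\,d\mu\le Bt^{qp_k/2}\qquad\text{for all }t>0.$$
We say that $\mu$ satisfies MC($\theta$), where $0\le\theta\le1$, if $\mu(G)\le B(\int_G|\tau_k|\,d\mu)^\theta$ for all Borel sets $G$, with the convention $0^0=1$.
\end{definition}

Both GNE($0$) and MC($0$) always hold. Tsybakov's condition $\mu(|\tau_k|\le t)\le Ct^\alpha$ gives $\mu(G)\le Ct^\alpha+t^{-1}\int_G|\tau_k|d\mu$ for all $t>0$, and hence MC($\alpha/(1+\alpha)$) for a suitable $B$. Our main result is the following bound.

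\begin{thm}\label{upper}
Assume that for $k=1,\dots,K$ and some $0\le q_k\le q_k^*<\infty$ and $\theta_k\in[0,1]$,\\
(C.1) $\mu_k^*$ satisfies GNE($q_k^*$);\\
(C.2) $\mu_k^*$ satisfies MC($\theta_k$);\\
(C.3) $\mu_k$ satisfies GNE($q_k$).\\
Define $\gamma_k=\theta_kq_k^*$ and
$$s_k=\begin{cases}q_k^*,&\gamma_k>1,\\ \max\{\gamma_k,\min(q_k^*,q_{k+1},\dots,q_K)\},&\gamma_k\le1,\end{cases}\qquad r_k=\frac{s_k}{2s_k+1-\gamma_k}.$$
Let $\epsilon_{nk}=n^{-r_k}$ if $\gamma_k\ne1$, and $\epsilon_{nk}=n^{-1/2}(\log n)^{3/2}$ if $\gamma_k=1$. Then for any working functions, all $n\ge2$ and all $x\ge1$, NOL satisfies
$$P\left\{\mathcal V(\widehat d)\ge\mathcal V(d^*)-Cx\sum_{k=1}^K\epsilon_{nk}\right\}\ge1-e^{-x}.$$
The constant $C$ depends only on $K$, $c_0$, $B$, the $p_k$ and the exponents.
\end{thm}

Condition (C.3) is the only regularity condition off the optimal path, and it is void when all $q_k=0$. For the comparison with (\ref{old}), note that Liu et al.\ (2016) state geometric noise under $\mu_k$ with a weight $2\eta_k^*-1$, equal to $2\tau_k$ divided by an inverse probability weighted sum of the two conditional mean rewards. In the usual O-learning setting of bounded nonnegative rewards, this denominator is positive and at most $2/c_0$ wherever $\tau_k\ne0$. Their condition then implies (C.3), and also (C.1) with $q_k^*=q_k$, after a change of $B$. Taking $\theta_k=0$ gives the order $\sum_kn^{-q_k/(2q_k+1)}$, so the terms $n^{-\beta_k}$ and the assumptions behind them are gone. If all $\theta_k$ are positive, the rate is faster by a power of $n$. The value from a later stage onward is covered by applying the procedure with that stage's history as the baseline.

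The next theorem shows that the exponents cannot be improved.

\begin{thm}\label{lower}
Let the covariates $(X_1,\dots,X_k)$ range over $[0,1]^{p_k}$, where $1\le p_1\le\dots\le p_K$, and fix any randomization probabilities $\pi_k\ge c_0$. Suppose that $\theta_1\ge\dots\ge\theta_K$, or that $q_2=\dots=q_K=0$. Let $\mathcal P$ be the class of laws satisfying (C.1)--(C.3), with $B$ sufficiently large in terms of $K$, the $p_k$ and the exponents. Then there is $c>0$ such that for all $n$,
$$\inf_{\check d}\sup_{P\in\mathcal P}E\left[\mathcal V(d^*)-\mathcal V(\check d)\right]\ge c\sum_{k=1}^Kn^{-r_k},$$
where the infimum is over all estimators.
\end{thm}

Integrating the tail in Theorem \ref{upper} shows that the minimax value loss over $\mathcal P$ has exact order $\sum_kn^{-r_k}$ if no $\gamma_k$ equals one. Otherwise this holds up to a factor $(\log n)^{3/2}$. The hypothesis covers any common margin exponent, including the case of no margin condition, with arbitrary stage-specific geometric exponents.

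We turn to computation. Let $\mathcal V_k(d)$ be the mean outcome when treatments are randomized as in the trial before stage $k$ and follow $d$ from stage $k$ onward.

\begin{thm}\label{back}
Suppose that each $\mu_k$ satisfies GNE($q_k$) and MC($\theta_k$). For any working functions, $n\ge2$ and $x\ge1$, with probability at least $1-e^{-x}$ the procedure of Section 2.4 satisfies
$$\mathcal V_k(d^*)-\mathcal V_k(\widetilde d)\le Cx\sum_{l=k}^Kn^{-q_l/(2q_l+1-\theta_lq_l)},\qquad k=1,\dots,K.$$
\end{thm}

This theorem carries the known analysis of histogram classifiers (Blaschzyk \& Steinwart, 2018) through the backward recursion. With $\theta_k=0$, it shows that the improvement of (\ref{old}) under the original assumptions has no computational cost.

The general setting appears to be different. In the noisy tripartite 3-XOR problem there are unknown signs $u_{k,i}$, for $k\le3$ and $i\le N$. An equation consists of a uniformly random triple $(i_1,i_2,i_3)$ and a random sign with mean $u_{1,i_1}u_{2,i_2}u_{3,i_3}/4$. Predicting the product at a new random triple is widely conjectured to require about $N^{3/2}$ independent equations for polynomial-time algorithms. See Feldman et al.\ (2018), Barak and Moitra (2016), and Bresler and Harbuzova (2026) for evidence and related formulations.

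\begin{thm}\label{hard}
Take $K=3$, $\pi_k=1/2$, $(p_k)=(1,5,25)$, $(q_k^*)=(2,2,2/5)$, $(\theta_k)=(1/5,1/5,1)$, $q_k=0$ and $B$ sufficiently large, so that the minimax rate over $\mathcal P$ is $n^{-2/7}$. Suppose that some regimen, which can be learned and evaluated in polynomial time, has expected value loss $O(n^{-0.27})$ uniformly over $\mathcal P$. Then a polynomial-time algorithm given $\lceil2N^{1.4}\rceil$ equations predicts the product at a new random triple with probability tending to one.
\end{thm}

Since $0.27<2/7$, the conjecture implies a polynomial gap between the minimax rate and every rate attainable in polynomial time.

\section{Application}

First let $K\ge2$, and let all stages share the exponents $q^*$, $\theta$ and $q$. With $\gamma=\theta q^*$, the minimax exponent is
$$r=\begin{cases}q^*/(2q^*+1-\gamma),&\gamma\ge1,\\ q/(2q+1-\gamma),&\gamma<1,\ q\ge\gamma,\\ \gamma/(1+\gamma),&\gamma<1,\ q\le\gamma.\end{cases}$$
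The first expression is the single-stage exponent, and it exceeds $1/2$ exactly when $\gamma>1$. The other two are strictly smaller than it whenever $\gamma<1$ and $q,\gamma<q^*$. In the second case it pays to learn how to recover from an error. In the third it is better to resolve the boundaries until errors are rare. If $\theta=q=0$, then $r=0$, so geometric noise along the optimal path does not by itself permit uniform consistency. Table \ref{tab} gives numerical examples.

\begin{table}[ht]
\centering
\caption{Exponents of the value loss for $K\ge2$ and $\theta=1/2$. The bound (\ref{old}) does not use the margin, and its working-model term is ignored here.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$q^*$&$q$&Bound (\ref{old})&Single stage, with $(q^*,\theta)$&Minimax, attained by NOL\\
\midrule
4&4&4/9&4/7&4/7\\
4&0&no guarantee&4/7&4/7\\
1&1&1/3&2/5&2/5\\
1&3/4&3/10&2/5&3/8\\
1&0&no guarantee&2/5&1/3\\
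\bottomrule
\end{tabular}
\end{table}

Next consider smooth contrasts, and take $p_k=p$ at all stages, for example the dimension of $H_K$. Suppose that $\tau_k$ is H\"older of order $\beta\le1$ on a set of $\mu_k^*$-measure one, and that $\mu_k^*(|\tau_k|\le t)\le Ct^\alpha$. Comparison with points of the opposite sign gives $|\tau_k|\le C\Delta^\beta$, so $\int|\tau_k|I(\Delta\le v)d\mu_k^*\le Cv^{\beta(1+\alpha)}$ for all $v>0$. The identity $\exp(-\Delta^2/t)=\int_0^\infty I(\Delta\le\sqrt{ty})e^{-y}dy$ then gives (C.1) with $q_k^*=\beta(1+\alpha)/p$, and $\gamma_k=\alpha\beta/p$. If $\alpha\beta>p$, NOL attains
$$n^{-\beta(1+\alpha)/\{\beta(2+\alpha)+p\}}.$$
This is the classification rate of Audibert and Tsybakov (2007) that Laha et al.\ (2024, 2025) reach up to logarithms. Here it holds with no logarithm, and with neither smoothness nor a margin off the optimal path. If $\alpha\beta<p$, the same assumptions give the upper bound $n^{-\alpha\beta/(\alpha\beta+p)}$.

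\section{Discussion}

The transition has a counterpart in regression, where well-specified and misspecified problems can have different rates once the function class is too large to be Donsker (Rakhlin et al., 2017). In a DTR, irregular behavior after a treatment error acts as misspecification, even though the optimal regimen is simple on every history that it visits.

Our results have several limits. They concern partition-based procedures, and do not show that the Gaussian kernel implementation of AMOL attains the new rates. The constants may grow exponentially with $K$. We have not determined the logarithmic factor at $\gamma_k=1$. If a later stage has a larger margin exponent than an earlier one and some $q_l$, $l\ge2$, is positive, Theorem \ref{upper} still holds, but we do not claim that it is sharp. Finally, the reduction in Theorem \ref{hard} uses three stages, and it is open whether the two-stage minimax rate can be attained in polynomial time.

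\bigskip
\begin{center}\bf APPENDIX\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $C$ denotes a constant with the dependence stated in Theorem \ref{upper}. Define
$$\rho(d,d')=P_d\{d_k(H_k)\ne d_k'(H_k)\text{ for some }k\}.$$
Since $\min\{W_K(d),W_K(d')\}=W_K(d)\prod_kI(d_k(H_k)=d'_k(H_k))$, this is the total variation distance between $P_d$ and $P_{d'}$. It is therefore symmetric and satisfies the triangle inequality.

\begin{lem}\label{select}
Let $\bar d$ be selected on $\nu\ge1$ subjects from a fixed list of at most $e^m$ regimens that contains $d'$. For $y>0$ and $\zeta=(m+y)/\nu$, with probability at least $1-e^{-y}$,
$$L(\bar d)\le L(d')+C\sqrt{\zeta\rho(\bar d,d')}+C\zeta.$$
\end{lem}

\begin{proof}
The score is a signed sum of the $2K+1$ terms $W_KY$, $W_{k-1}g_k$ and $W_kg_k$, so $|\psi|\le(2K+1)c_0^{-K}$. Let $G_k$ be the event that $d$ and $d'$ disagree at some stage $l\le k$. Outside $G_k$, the terms containing $g_k$ are the same for both regimens, and outside $G_K$ so is $W_KY$. As $G_k$ is determined by $H_k$,
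$$E[W_{k-1}(d)I(G_k)]=E[W_k(d)I(G_k)]=P_d(G_k)\le\rho(d,d'),$$
and likewise for $d'$. Thus $E|\psi(d)-\psi(d')|\le2(2K+1)\rho(d,d')$, and by boundedness $E\{\psi(d)-\psi(d')\}^2\le C\rho(d,d')$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$ the average of $\psi(d)-\psi(d')$ is at most $L(d')-L(d)+C\sqrt{\zeta\rho(d,d')}+C\zeta$ for all $d$ in the list. For $d=\bar d$ this average is nonnegative.
\end{proof}

\begin{lem}\label{first}
Let $T(d)$ be the first stage at which $d_k(H_k)\ne d_k^*(H_k)$. Under (C.2), we have $P^*(T(d)=k)\le BL(d)^{\theta_k}$. Hence $\rho(d,d^*)\le CL(d)^{\min_k\theta_k}$.
\end{lem}

\begin{proof}
The event $\{T(d)=k\}$ has the form $\{H_k\in G\}$, and on it $W_{k-1}(d)=W_{k-1}(d^*)$. The $k$th term of (\ref{loss}) is therefore at least $\int_G|\tau_k|d\mu_k^*$. Apply (C.2), then sum over $k$ using $L(d)\le2$.
\end{proof}

\begin{lem}\label{approx}
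If $\mu$ on $\mathcal H_k$ satisfies GNE($q$), then some rule $f$, constant on the cells of $\Pi_{k,j}$, has $\int|\tau_k|I(f\ne d_k^*)d\mu\le C2^{-jq}$. If $\mu$ also satisfies MC($\theta$), then the union $U$ of the cells on which $d_k^*$ is not $\mu$-almost everywhere constant has $\mu(U)\le C2^{-j\theta q}$.
\end{lem}

\begin{proof}
Let $G$ be the union of the cells that meet both $\mathcal O^+$ and $\mathcal O^-$. On $G\cap(\mathcal O^+\cup\mathcal O^-)$ we have $\Delta\le B2^{-j/p_k}$. Taking $t=B^22^{-2j/p_k}$ gives $\int_G|\tau_k|d\mu\le C2^{-jq}$. Let $f=-1$ on the cells that meet $\mathcal O^-$, and $f=1$ elsewhere. Within $\mathcal O^+\cup\mathcal O^-$, this rule differs from $d_k^*$ only on $G$, which proves the first claim. The second is trivial for $\theta=0$. For $\theta>0$, MC($\theta$) forces $\mu(\tau_k=0)=0$. Then $U\subset G$, and we apply MC($\theta$) to $G$.
\end{proof}

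We also use two elementary facts. First, let $\kappa\in\{1,\dots,K,\infty\}$ be a random stage such that $\{\kappa=k\}$ is determined by $H_k$. If $d$ agrees with $d^*$ before $\kappa$, $P^*$-almost surely, then induction on $k$ gives
\begin{equation}\label{stop}
W_{k-1}(d)I(\kappa\ge k)=W_{k-1}(d^*)I(\kappa\ge k)\quad P\text{-a.s.},\qquad 1\le k\le K+1.
\end{equation}
So the trajectory stopped at $H_\kappa$ has the same law under $P_d$ and $P^*$. Second, by Young's inequality, for nonnegative $v,v',v'',\zeta$ and $\theta\in[0,1]$,
\begin{equation}\label{young}
v\le v'+v''+C\sqrt{\zeta(v+v')^\theta}+C\zeta\quad\Longrightarrow\quad v\le3v'+2v''+C'\{\zeta^{1/(2-\theta)}+\zeta\}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}}.

Since $\omega_j\ge1/(1+\log_2n)$, we have $n_j\ge\max(1,n\omega_j/C)$ for all $n$ beyond a bound depending on $K$. Smaller $n$ are covered by increasing $C$. Put $\epsilon=\sum_k\epsilon_{nk}$.

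\smallskip\noindent
{\it Step 1: a suitable configuration.} Let
$$N_k=n^{1/(2s_k+1-\gamma_k)},\qquad \xi_k=N_k^{-s_k}=n^{-r_k},\qquad \xi=\max_k\xi_k\le C\epsilon.$$
We always have $\gamma_k\le s_k\le q_k^*$, and so
\begin{equation}\label{ident}
n\xi_k=N_k^{s_k+1-\gamma_k}\ge N_k,\qquad N_k^{1-\gamma_k}/n=\xi_k^2.
\end{equation}
Take $S=\{k:\gamma_k\le1\}$, $j_k=\lfloor\log_2N_k\rfloor$ and $J=\lfloor\log_2(n\xi)\rfloor$. By (\ref{ident}), this is a configuration. For $k\notin S$ we have $\gamma_k(s_k+1-\gamma_k)-s_k=(\gamma_k-1)(s_k-\gamma_k)\ge0$, which gives
\begin{equation}\label{last}
2^{-J\gamma_k}\le C(n\xi_k)^{-\gamma_k}\le C\xi_k.
\end{equation}
Steps 2--5 concern this configuration.

\smallskip\noindent
{\it Step 2: reference blocks.} On each cell of $\Pi_{k,j}$ where $d_k^*$ is $\mu_k^*$-almost everywhere constant, let $\phi^\circ_{k,j}$ be that constant (take $1$ on null cells). On the union $U_{k,j}$ of the remaining cells, let $\phi_{k,j}^\circ=\star$. Set $U_{k,-1}=\mathcal H_k$. Every reference label other than $\star$ equals $d_k^*$ almost surely under $\mu_k^*$, and Lemma \ref{approx} gives
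\begin{equation}\label{mass}
\mu_k^*(U_{k,j})\le C2^{-j\gamma_k},\qquad j\ge-1.
\end{equation}
For $k\in S$, let $f^\circ_{k,k}$ be the rule of Lemma \ref{approx} for $\mu_k^*$ at level $j_k$. For $l>k$, let $f^\circ_{k,l}$ be the rule for $\mu_l$ at level $j_k$. These choices define nonrandom blocks $z_0^\circ,\dots,z_J^\circ$ and a regimen $d^\circ$.

Let $\sigma$ be the first stage at which all reference labels equal $\star$. Before $\sigma$, the regimen $d^\circ$ agrees with $d^*$ almost surely. By (\ref{loss}) and (\ref{stop}),
$$L(d^\circ)=\sum_{k=1}^KE_{d^\circ}\Big[I(\sigma=k)\sum_{l\ge k}|\tau_l(H_l)|\,I(d_l^\circ(H_l)\ne d_l^*(H_l))\Big].$$
The $k$th summand is at most $2K\mu_k^*(U_{k,J_k})\le C2^{-J_k\gamma_k}$. For $k\notin S$, this is at most $C\xi_k$ by (\ref{last}). For $k\in S$, the summand is also at most
$$\int|\tau_k|I(f^\circ_{k,k}\ne d_k^*)d\mu_k^*+c_0^{-K}\sum_{l>k}\int|\tau_l|I(f^\circ_{k,l}\ne d_l^*)d\mu_l\le C2^{-j_k\min(q_k^*,q_{k+1},\dots,q_K)}.$$
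The better of the two bounds is $C2^{-j_ks_k}\le C\xi_k$. Hence $L(d^\circ)\le C\xi$.

\smallskip\noindent
{\it Step 3: regimens with correct coarse blocks are close.} Fix $0\le j\le J$, and let $d$ be any regimen of the form $d[z_0^\circ,\dots,z_{j-1}^\circ,z_j,\dots,z_J]$. Let $\kappa$ be the first stage $k$ at which one of the following occurs:
\begin{itemize}
\item[(a)] $k\in S$, $j_k<j$, and all reference labels at $H_k$ equal $\star$;
\item[(b)] $k\in S$, $j_k\ge j$, and $H_k\in U_{k,j-1}$;
\item[(c)] $k\notin S$ and $d_k(H_k)\ne d_k^*(H_k)$.
\end{itemize}
Let $d^{(j)}$ follow $d^*$ until the first stage $k$ at which (a) occurs, and $f^\circ_{k,k},\dots,f^\circ_{k,K}$ from then on. This regimen does not depend on $d$.

At a stage $k\in S$ before $\kappa$, the first label of $d$ other than $\star$ exists and is a reference label. Thus, before $\kappa$, the regimen $d$ uses no fallback rule, and both $d$ and $d^{(j)}$ agree with $d^*$, $P^*$-almost surely. If $\kappa=k$ is of type (a), both switch to $f^\circ_{k,k},\dots,f^\circ_{k,K}$, because these rules and all labels of stage $k$ lie in the first $j$ blocks. They then never disagree. By (\ref{stop}), $\rho(d,d^{(j)})$ is therefore at most the $P^*$-probability that $\kappa$ is of type (b) or (c).

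Type (b) at stage $k$ has probability at most $C2^{-j\gamma_k}$ by (\ref{mass}). Type (c) at stage $k$ implies, almost surely, that $T(d)=k$. It also implies $H_k\in U_{k,j-1}$, since otherwise $d$ would use a reference label. Lemma \ref{first} and (\ref{mass}) now give
\begin{equation}\label{diam}
\rho(d,d^{(j)})\le C\sum_{k\in S:\,j_k\ge j}2^{-j\gamma_k}+C\sum_{k\notin S}\min\{2^{-j\gamma_k},L(d)^{\theta_k}\}.
\end{equation}

\smallskip\noindent
{\it Step 4: the recursion.} Let $L_j$ be the loss of $F_j(z_0^\circ,\dots,z_{j-1}^\circ)$, and let $M=\max_{0\le j\le J+1}L_j$. Thus $L_0=L(F_0)$ and $L_{J+1}=L(d^\circ)$. Condition on $I_{j+1},\dots,I_J$. The list from which $F_j(z_0^\circ,\dots,z_{j-1}^\circ)$ is selected is then fixed, and $I_j$ is independent of it. One of its members has loss $L_{j+1}$, and all of them satisfy (\ref{diam}).

Apply Lemma \ref{select} with $y=x+j+2$, and use the triangle inequality through $d^{(j)}$. Since $\sum_{j\ge0}e^{-j-2}<1/2$, with probability at least $1-e^{-x}/2$ we have, for all $0\le j\le J$,
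$$L_j\le L_{j+1}+C\zeta_j+C\sum_{k\in S:\,j_k\ge j}\sqrt{\zeta_j2^{-j\gamma_k}}+C\sum_{k\notin S}\sqrt{\zeta_j\min(2^{-j\gamma_k},M^{\theta_k})},$$
where $\zeta_j=x2^j/(n\omega_j)$. On this event, summing over the levels gives
\begin{equation}\label{sum}
M\le C\xi+C\sum_{j=0}^J\zeta_j+C\sum_{k=1}^K\Gamma_k,
\end{equation}
where $\Gamma_k$ is the sum over $j$ of the square roots that belong to stage $k$.

\smallskip\noindent
{\it Step 5: the sums.} As $\omega_j\ge(1+J-j)^{-2}$, we have $\sum_j\zeta_j\le Cx2^J/n\le Cx\xi$. If $\gamma_k<1$, then $\omega_j\ge(1+|j-j_k|)^{-2}$ and (\ref{ident}) give
$$\Gamma_k\le\sqrt{x/n}\sum_{j\le j_k}(1+j_k-j)2^{j(1-\gamma_k)/2}\le C\sqrt{xN_k^{1-\gamma_k}/n}=C\sqrt x\,\xi_k.$$
If $\gamma_k=1$, then $\omega_j\ge(J+1)^{-1}$ gives $\Gamma_k\le(J+1)^{3/2}\sqrt{x/n}\le C\sqrt x\,\epsilon_{nk}$. If $\gamma_k>1$, then $\xi_k^{\theta_k}=N_k^{-\gamma_k}\le2^{-j_k\gamma_k}$ and $M^{\theta_k}\le(1+M/\xi_k)\xi_k^{\theta_k}$. Therefore
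$$\Gamma_k\le\sqrt{\frac{x(1+M/\xi_k)}{n}}\sum_{j\ge0}(1+|j-j_k|)\,2^{\{j-\gamma_k\max(j,j_k)\}/2}\le C\sqrt{x\xi_k(\xi_k+M)}.$$
For the last inequality, the power of two decreases geometrically on both sides of $j_k$, so the sum is at most $CN_k^{(1-\gamma_k)/2}$, and (\ref{ident}) applies. Substituting in (\ref{sum}) yields $M\le Cx\epsilon+C\sqrt{x\epsilon M}$. Hence $L(F_0)\le M\le Cx\epsilon$.

\smallskip\noindent
{\it Step 6: choice of the configuration.} There are at most $2^K(1+\log_2n)^{K+1}$ configurations. Let $\theta=\min_k\theta_k$, and condition on the first half of the sample. By Lemma \ref{first}, $\rho(\widehat d,F_0)\le C\{L(\widehat d)+L(F_0)\}^\theta$. Lemma \ref{select} with $y=x+1$ and (\ref{young}) show that, with probability at least $1-e^{-x}/2$,
$$L(\widehat d)\le3L(F_0)+Cx(n^{-1}\log n)^{1/(2-\theta)}.$$
For a stage with $\theta_k=\theta$, the definition of $s_k$ gives $r_k\le q_k^*/\{(2-\theta)q_k^*+1\}<1/(2-\theta)$. The last term is thus at most $Cx\epsilon$. Together with Step 5, this proves the theorem.\hfill$\Box$

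\medskip
\noindent\textbf{Proof of Theorem \ref{lower}}.

\smallskip\noindent
{\it Step 1: a common template.} We use laws with $R_1=\dots=R_{K-1}=0$ and $Y\in\{-1,1\}$, whose covariates do not depend on the treatments. With probability $1-w$ a patient is \emph{routine}. All covariate coordinates then equal $1$, and the mean outcome is $0$ if every treatment is $1$, and $-1$ otherwise. The contrasts of a routine patient are $1$ on the optimal path and $0$ off it. The other patients have covariates in a finite subset of $[0,1/2]^{p_K}$.

Let $\mu$ be $\mu_m$ or $\mu_m^*$ for some stage $m$, and take $\mathcal O$ to be its support. Suppose that its nonroutine histories have $|\tau_m|\in\{0,g\}$, and that those of opposite sign are at least $\delta$ apart, where $\delta\le1/2$. The integral in the GNE condition is then at most $wg\,e^{-\delta^2/t}+e^{-1/(4t)}$. Since $e^{-y}\le C_\nu y^{-\nu}$ for $y>0$ and $\nu\ge0$,
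\begin{equation}\label{checkg}
wg\le C\delta^{qp_m}\quad\text{implies GNE}(q),
\end{equation}
for large enough $B$. If moreover $\tau_m\ne0$ almost surely, then
\begin{equation}\label{checkm}
w\le C(wg)^\theta\quad\text{implies MC}(\theta).
\end{equation}
Indeed, a set of nonroutine histories of mass $v\le w$ has $v\le v^\theta w^{1-\theta}\le C(vg)^\theta$, and a set of routine histories of mass $v$ has $v\le v^\theta$.

\smallskip\noindent
{\it Step 2: the family of laws.} It suffices to prove the bound $cn^{-r_k}$ for each fixed $k$. Write $s,\gamma,q^*$ for $s_k,\gamma_k,q_k^*$, and put
$$N=\lceil n^{1/(2s+1-\gamma)}\rceil,\qquad w=N^{-\gamma},\qquad a=\tfrac18N^{\gamma-q^*},\qquad b=\tfrac18N^{\gamma-s}.$$
Then $a\le b\le1/8$, $wa=N^{-q^*}/8$, $wb=N^{-s}/8$ and $nwb^2/N\le1/64$.

Choose $N$ points of $[0,1/2]^{p_K}$ such that, for every $m$, their projections on the first $p_m$ coordinates are at least $\delta_m=(2KN)^{-1/p_m}/4$ apart. They can be chosen one at a time: for each $m$, an earlier point excludes at most a fraction $(4\delta_m)^{p_m}=1/(2KN)$ of the cube. A patient has type $i$, with the $i$th point as covariates, with probability $w/N$. The type is determined by $X_1$.

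The laws are indexed by $u\in\{-1,1\}^N$. If $s=q^*$, call stage $k$ alone \emph{active}; in this case $a=b$. If $s<q^*$, the definition of $s_k$ provides $l>k$ with $q_l\le s$, and we call $k$ and $l$ active. A patient of type $i$ who receives $-1$ at an inactive stage has $Y=-1$. Otherwise the mean outcome is
$$u_iA_ka\quad\text{if }s=q^*,\qquad\qquad u_iA_k(a+bA_l)\quad\text{if }s<q^*,$$
the second case being that of (\ref{toy}).

\smallskip\noindent
{\it Step 3: the laws belong to $\mathcal P$.} At an inactive stage, the contrast is nonnegative on the whole support and is at least $1$ on the optimal path. All three conditions hold there, for any exponents.

At stage $k$, type $i$ has contrast $2au_i$ if all earlier treatments were $1$, and $0$ otherwise. For $q\le q^*$ we have $2wa\le N^{-q}\le C\delta_k^{qp_k}$, so (\ref{checkg}) gives (C.1) and (C.3). Also $w=(8wa)^{\theta_k}$, so (\ref{checkm}) gives (C.2).

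Suppose that stage $l$ is active. Type $i$ then has contrast $2bu_iA_k$ at stage $l$ if all earlier inactive treatments were $1$, and $0$ otherwise. On the optimal path $A_k=u_i$, so all contrasts there are positive and (C.1) holds for any $q_l^*$. Under the trial law, nonroutine histories of opposite sign differ in type or in $A_k$, and hence are at least $\delta_l$ apart. As $2wb\le N^{-q_l}\le C\delta_l^{q_lp_l}$, (C.3) follows from (\ref{checkg}). Finally, $\theta_ls\le\gamma$: under the first hypothesis of the theorem $\theta_ls\le\theta_kq^*=\gamma$, and under the second $s=\gamma$. Thus $w\le(8wb)^{\theta_l}$, and (\ref{checkm}) gives (C.2).

\smallskip\noindent
{\it Step 4: reduction to testing.} A regimen $d$ gives each type a fixed sequence of treatments. For type $i$, let $\check u_i=A_k$ if $s=q^*$, and $\check u_i=A_kA_l$ otherwise. If $\check u_i\ne u_i$, this type loses at least $2b$. In the first case its mean is at most $-a$, against an optimum of $a=b$. In the second it is at most $a-b$, against $a+b$. Therefore
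$$L(d)\ge\frac{2wb}{N}\sum_{i=1}^NI(\check u_i\ne u_i).$$
Changing $u_i$ affects only the conditional law of $Y$ for type $i$, where it reverses a mean $v$ with $|v|\le2b\le1/4$. The Kullback--Leibler divergence between random signs with means $v$ and $-v$ is $v\log\{(1+v)/(1-v)\}\le3v^2$. The laws of the full sample thus have divergence at most $12nwb^2/N\le3/16$, and total variation distance below $1/2$ by Pinsker's inequality.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if all neighboring laws of the cube are within total variation distance $\eta$, then every estimator of $u$ has maximal expected Hamming error at least $N(1-\eta)/2$. The maximal expected value loss is therefore at least $wb/2=N^{-s}/16\ge2^{-s}n^{-r_k}/16$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{back}}.

We may assume $n\ge2K$. Put
$$\ell_k(f)=\int|\tau_k|I(f\ne d_k^*)d\mu_k,\qquad \Lambda_k=c_0^{-K}\sum_{l>k}\ell_l(\widetilde d_l).$$
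Condition on the subsamples of the later stages, and consider the trial that starts at stage $k$ with baseline $H_k$. By (\ref{loss}), the loss of $(f,\widetilde d_{k+1},\dots,\widetilde d_K)$ in this trial lies between $\ell_k(f)$ and $\ell_k(f)+\Lambda_k$. The distance $\rho$ between two such regimens is $\mu_k(f\ne f')\le2B\{\ell_k(f)+\ell_k(f')\}^{\theta_k}$. By Lemma \ref{select} and (\ref{young}), a rule $\bar f$ selected from a list containing $f'$ satisfies, with probability at least $1-e^{-y}$,
$$\ell_k(\bar f)\le3\ell_k(f')+2\Lambda_k+C\{\zeta^{1/(2-\theta_k)}+\zeta\}.$$
We use this twice, with $y=x+\log(2K)$. Let $N=n^{1/(2q_k+1-\theta_kq_k)}$. At level $j=\lfloor\log_2N\rfloor$, Lemma \ref{approx} provides $f'$ with $\ell_k(f')\le CN^{-q_k}$, while $\zeta\le CxN/n=CxN^{-q_k(2-\theta_k)}$. In the selection among levels, $\zeta\le Cxn^{-1}\log n$. This is also at most $CxN/n$ if $q_k>0$, and for $q_k=0$ the bound below is trivial. Hence
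$$\ell_k(\widetilde d_k)\le CxN^{-q_k}+C\Lambda_k.$$
A union bound over the $2K$ selections and backward induction on $k$ complete the proof, because $\mathcal V_k(d^*)-\mathcal V_k(\widetilde d)\le\ell_k(\widetilde d_k)+\Lambda_k$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{hard}}.

Here $\gamma_k=s_k=2/5$ for every $k$, so Theorems \ref{upper} and \ref{lower} give the rate $n^{-2/7}$. Let $N\ge3$, $w=N^{-1/2}$ and $a=N^{-2}$, and use the template from the proof of Theorem \ref{lower}. A nonroutine patient has independent uniform indices $i_1,i_2,i_3\le N$. The covariate $X_k$ has $m_k$ coordinates, where $(m_k)=(1,4,20)$. It encodes $i_k$ as a point of a rational grid in $[0,1/2]^{m_k}$ with spacing at least $\delta_k=N^{-1/m_k}/4$. With $Z_k=A_ku_{k,i_k}$, let the mean outcome be
$$\tfrac14Z_1Z_2Z_3+a(Z_1+Z_2+Z_3).$$
The best final choice is $Z_3=Z_1Z_2$. It gives mean $1/4+3a$ if $Z_1=Z_2=1$, and $1/4-a$ otherwise. Along the optimal path, then, $d_k^*=u_{k,i_k}$, $|\tau_1|=|\tau_2|=4a$ and $|\tau_3|=1/2+2a$. Nonroutine histories of opposite sign on this path have different $i_k$, and so are at least $\delta_k$ apart.

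For $k=1,2,3$, the quantities $w|\tau_k|$ have orders $N^{-5/2},N^{-5/2},N^{-1/2}$, and the quantities $\delta_k^{q_k^*p_k}$ have orders $N^{-2},N^{-5/2},N^{-1/2}$. Thus (\ref{checkg}) gives (C.1) and (\ref{checkm}) gives (C.2), while (C.3) is void. The law belongs to $\mathcal P$.

Given a regimen $d$, predict the product at a triple by running $d$ on the corresponding covariates and reporting $A_1A_2A_3$. A wrong prediction means $Z_1Z_2Z_3=-1$, which costs at least $1/2$. The prediction error is therefore at most $2L(d)/w$. For the assumed estimator with $n=\lceil N^{1.9}\rceil$, its expectation is $O(N^{1/2}n^{-0.27})=O(N^{-0.013})$.

It remains to simulate the trial. Generate routine patients directly. For each nonroutine patient, take a new equation, encode its triple, draw three fair treatments, and let $Y$ be the sign in the equation times $A_1A_2A_3$. The number of equations used is binomial with mean $nw\sim N^{1.4}$, so $\lceil2N^{1.4}\rceil$ suffice with probability tending to one. The simulated law is the one above with $a$ replaced by zero. For the full sample, the two laws are within total variation distance $3nwa/2=o(1)$. The prediction error on simulated data therefore also tends to zero, and all steps take polynomial time.\hfill$\Box$

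\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y., \& Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 608--633.

Barak, B., \& Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Conference on Learning Theory}.

Binev, P., Cohen, A., Dahmen, W., \& DeVore, R. (2014). Classification algorithms using adaptive partitioning. \emph{Annals of Statistics}, 42, 2141--2163.

Blaschzyk, I., \& Steinwart, I. (2018). Improved classification rates under refined margin conditions. \emph{Electronic Journal of Statistics}, 12, 793--823.

Bresler, G., \& Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Feldman, V., Perkins, W., \& Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing}, 47, 1294--1338.

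Hamm, T., \& Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Annals of Statistics}, 49, 3153--3180.

Jin, Y., Ren, Z., Yang, Z., \& Wang, Z. (2022). Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Laha, N., Chapagain, N., Cicherski, V., \& Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

Laha, N., Sonabend-W, A., Mukherjee, R., \& Cai, T. (2024). Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. \emph{Annals of Statistics}, 52, 679--707.

Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., \& Zeng, D. (2016). Robust hybrid learning for estimating personalized dynamic treatment regimens. arXiv:1611.02314.

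Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., \& Zeng, D. (2018). Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. \emph{Statistics in Medicine}, 37, 3776--3788.

Massart, P. (2007). \emph{Concentration inequalities and model selection}. Springer.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65, 331--355.

Murphy, S. A. (2005). An experimental design for the development of adaptive treatment strategies. \emph{Statistics in Medicine}, 24, 1455--1481.

Rakhlin, A., Sridharan, K., \& Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23, 789--824.

Robins, J. M., Rotnitzky, A., \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

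Ross, S., \& Bagnell, J. A. (2010). Efficient reductions for imitation learning. \emph{International Conference on Artificial Intelligence and Statistics}.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Scott, C., \& Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. \emph{IEEE Transactions on Information Theory}, 52, 1335--1353.

Steinwart, I., \& Christmann, A. (2008). \emph{Support vector machines}. Springer.

Steinwart, I., \& Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Annals of Statistics}, 35, 575--607.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics}, 32, 135--166.

Tsybakov, A. B. (2009). \emph{Introduction to nonparametric estimation}. Springer.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

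Zhang, B., Tsiatis, A. A., Laber, E. B., \& Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. \emph{Biometrika}, 100, 681--694.

Zhao, Y., Zeng, D., Laber, E. B., \& Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. \emph{Journal of the American Statistical Association}, 110, 583--598.

Zhao, Y., Zeng, D., Rush, A. J., \& Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107, 1106--1118.

\endgroup
\end{document}
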